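# A Trade-off Between Memory and Mistakes for Deterministic Learners of $r$-of-$k$ Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $r$-of-$k$ threshold functions of $n$ attributes, Winnow makes $O(rk\ln n)$ mistakes and the $p$-norm algorithm makes $O(k^2\ln n)$, although $O(k\ln n)$ is possible. We show that, for deterministic learners, the extra factor $r$ is the price of a small memory. Let $r\le (k+1)/2$ and $n\ge 2kr^{19}$. Every deterministic on-line algorithm that carries $s\ge n$ bits from one trial to the next makes
$$\Omega\Big(\frac ns\cdot\frac{rk}{\ln^2(2r)}\Big)$$
mistakes on some noise-free sequence. The bound is unconditional, and it restricts neither the hypotheses nor the running time. In this range Winnow is therefore optimal, up to factors polylogarithmic in $n$, among deterministic algorithms with nearly linear memory. For the majority of $k$ attributes the same is true of the $p$-norm algorithm, and the memory needed to reach $O(k\ln n)$ mistakes deterministically is $nk$ up to such factors. We derive a corresponding lower bound for sparse linear regression. We also give a variant of the $p$-norm algorithm whose mistake bound is linear in $k$. It uses $k$ and $r$, but needs no knowledge of the amount of noise.

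**Keywords:** on-line learning, mistake bounds, bounded memory, attribute efficiency, lower bounds

## 1. Introduction

This paper is about on-line learning when few attributes are relevant. In each trial the learner receives an instance with $n$ attributes, predicts its label, and is then told the correct label. Our main example is the class of $r$-of-$k$ threshold functions. Such a function is positive when at least $r$ out of $k$ unknown boolean attributes are on. In this introduction we take $r\le(k+1)/2$; the other case is symmetric.

The standard algorithms for this class keep one number per attribute. Winnow makes $O(rk\ln n)$ mistakes (Littlestone, 1988). The $p$-norm algorithm of Grove, Littlestone, and Schuurmans (2001), run with $p$ of order $\ln n$, makes $O(k^2\ln n)$ mistakes and has no learning rate to tune (Gentile, 2003). For the majority of $k$ attributes both bounds are quadratic in $k$.

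Yet the class has only $\binom nk$ members, so the Halving algorithm makes at most $k\log_2 n$ mistakes. The usual arguments for the optimality of dual-norm bounds cannot explain this gap. They use dense target vectors of small 1-norm, and here the target is known to be sparse.

Gentile (2003) asked whether some variant of the $p$-norm algorithm has a bound linear in $k$. He also asked for simple, efficient algorithms making at most
$$2a+c_1k\ln n+c_2\sqrt{ak\ln n}\tag{1}$$
mistakes, where $a$ counts attribute errors, and he allowed $c_1$ and $c_2$ to depend on $r$. The more basic issue is whether that allowance is needed. Could a better update rule, as frugal as Winnow's, make about $k\ln n$ mistakes for every $r$?

Our main result says that no deterministic rule can. If $n\ge 2kr^{19}$, then a deterministic learner with $s\ge n$ bits of memory and mistake bound $M$ must satisfy
$$M\cdot s\;=\;\Omega\big(nrk/\ln^2(2r)\big)$$
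(Theorem 8). The learner may compute for as long as it likes and may predict with arbitrary functions.

For majority this trade-off is tight at both ends, up to factors polylogarithmic in $n$. Winnow and the $p$-norm algorithm have $s\approx n$ and $M\approx k^2$. The Halving algorithm, which only needs to remember its mistaken trials, has $s\approx nk$ and $M\approx k$. The same construction gives a lower bound for sparse linear regression (Corollary 9).

The hard examples are random, except that their relevant attributes almost exactly cancel. Such an example carries about $\frac12\ln r$ nats of information on the target. We show that a learner can retain a given fraction of this information only by spending, up to a logarithm, the same fraction of the bits needed to store the example. The exception is a learner that has already come close to locating some relevant attributes. Our adversary therefore works in phases, and after each phase it stops using the attributes that have been located. To do so it must know the learner's state, which is why we assume determinism.

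Our second result is much easier. Adding one dummy component to the $p$-norm potential gives an algorithm that achieves (1) with $c_1=O(r)$ and $c_2=O(\sqrt r)$, without knowing $a$ (Theorem 1). This answers the two questions above. By Theorem 8, its $c_1$ has the best possible dependence on $r$, up to logarithmic factors, among deterministic algorithms with nearly linear memory.

Section 2 fixes the model and the notation. Section 3 presents the algorithm. Section 4 bounds the information that a small memory can collect. Section 5 derives the lower bounds and compares them with earlier work.

## 2. Preliminaries

In trial $t$ the learner receives $\mathbf x_t$, predicts $\hat y_t$, and receives the label $y_t$. In classification $y_t,\hat y_t\in\{-1,+1\}$, and a *mistake* is a trial with $\hat y_t\ne y_t$. In regression $\hat y_t$ is real and the loss is $\frac12(y_t-\hat y_t)^2$.

An $r$-of-$k$ threshold function is given by a vector $\mathbf u\in\{0,1\}^n$ with $k$ ones. Its value on $\mathbf x\in\{0,1\}^n$ is $+1$ if $\mathbf u\cdot\mathbf x\ge r$ and $-1$ otherwise. Its *attribute error* on $(\mathbf x,y)$ is the Hamming distance from $\mathbf x$ to the nearest instance that it labels $y$. A sequence is *noise-free* if some such function labels all of it correctly.

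An *$s$-bit learner* has at most $2^s$ states, one of which is the initial state $\sigma_0$. Its prediction is a function of $(\sigma_{t-1},\mathbf x_t)$, and its next state $\sigma_t$ is a function of $(\sigma_{t-1},\mathbf x_t,y_t)$. These functions are deterministic but otherwise arbitrary. They may depend on $n$, $k$, $r$ and $t$. In particular, working space within a trial is free.¹

*Signed examples.* Write $[m]=\{1,\dots,m\}$ and $N=\lfloor n/k\rfloor$. We arrange $kN$ of the attributes in $k$ *groups* of size $N$, and index them by pairs $(g,j)\in[k]\times[N]$. A *target* $v\in[N]^k$ selects one attribute in each group.

Let $h$ be odd. A *signed example of width $h$* for $v$ is a pair $(\mathbf x,y)$ with the following properties. The instance $\mathbf x$ is $\pm1$ on all attributes of some $h$ groups and is $0$ elsewhere, and
$$y=\sum_{g=1}^k x_{g,v_g}\in\{-1,+1\}.$$

*Information.* Entropy $H$ and mutual information $I$ are measured in nats. If $Y'$ is a copy of $Y$ independent of $S$, then every real function $f$ satisfies the variational inequality
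$$\mathbb E f(S,Y)\le I(S;Y)+\ln\mathbb E\, e^{f(S,Y')}.\tag{2}$$
The *deficiency* of a random $Z\in\{-1,+1\}^m$ is $d(Z)=m\ln2-H(Z)$, and $d(Z\mid Y)=m\ln 2-H(Z\mid Y)$. Subadditivity of entropy and Pinsker's inequality give
$$\|\mathbb EZ\|_2^2\le 2d(Z).\tag{3}$$

## 3. A $p$-norm algorithm with linear dependence on $k$

For $\boldsymbol\theta\in\mathbb R^n$ and $\lambda>0$, put $\theta_i^+=\max\{\theta_i,0\}$ and
$$\Phi(\boldsymbol\theta,\lambda)=\Big(\lambda^p+\sum_{i=1}^n(\theta_i^+)^p\Big)^{1/p}.$$
The algorithm in Table 1 uses $k$ times the gradient of $\Phi$ as its weight vector. The dummy component $\lambda$ grows with the number of mistakes, as in the self-confident method of Auer, Cesa-Bianchi, and Gentile (2002).

*Table 1.* A $p$-norm algorithm for $r$-of-$k$ threshold functions.

> **Initialization:** $p=2+2\log_2 n$, $\boldsymbol\theta=\mathbf 0$, $j=1$.
>
> **For** $t=1,2,\dots$:
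> - Let $\lambda_j=\max\{6p,\sqrt{12prj/k}\}$ and $w_i=k\,\big(\theta_i^+/\Phi(\boldsymbol\theta,\lambda_j)\big)^{p-1}$.
> - Receive $\mathbf x_t\in\{0,1\}^n$. Predict $+1$ if $\mathbf w\cdot\mathbf x_t\ge r-\frac12$, and $-1$ otherwise.
> - Receive $y_t$. After a mistake, add $y_t\mathbf x_t$ to $\boldsymbol\theta$ and increase $j$ by one.

**Theorem 1.** *Let $n\ge2$. Suppose the algorithm in Table 1 makes $M$ mistakes, and let $a$ be the total attribute error of any $r$-of-$k$ threshold function on the mistaken trials. Then*
$$M\le 2a+252\,prk+20\sqrt{a\,prk}.$$

**Proof:** Consider the $j$-th mistake, on $(\mathbf x,y)$. Write $\lambda=\lambda_j$ and $\Phi=\Phi(\boldsymbol\theta,\lambda)\ge 6p$. Concavity of the $p$-th root and Taylor's theorem give
$$\Phi(\boldsymbol\theta+y\mathbf x,\lambda)-\Phi\le\Phi^{1-p}\sum_i x_i\Big(y(\theta_i^+)^{p-1}+\frac p2(\theta_i^++1)^{p-2}\Big).$$
If $\theta_i\ge\Phi/4$, then $\theta_i\ge p$ and $(\theta_i+1)^{p-2}\le e\theta_i^{p-2}\le 4e\theta_i^{p-1}/\Phi$. Otherwise $(\theta_i^++1)^{p-2}\le(\Phi/2)^{p-2}=\Phi^{p-2}/n^2$. Hence $k\Phi$ increases by at most
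$$\Big(y+\frac{6p}\lambda\Big)\mathbf w\cdot\mathbf x+\frac p{2\lambda}\;\le\; y\Big(r-\frac12\Big)+\frac{6pr}\lambda .$$
In the last step we replaced $\mathbf w\cdot\mathbf x$ by $r-\frac12$. This is allowed because the trial is a mistake and $6p/\lambda\le1$.

The function $\Phi$ is 1-Lipschitz in $\lambda$, and $\mathbf u\cdot\boldsymbol\theta\le k\Phi$. Also, $y(\mathbf u\cdot\mathbf x-r+\frac12)$ is at least $\frac12$ minus the attribute error. Summing over the mistakes, we get
$$\frac M2-a\le k\lambda_M+\sum_{j=1}^M\frac{6pr}{\lambda_j}\le 6pk+2\sqrt{12\,prkM}.$$
An inequality $M\le A+\sqrt{A'M}$ implies $M\le A+A'+\sqrt{AA'}$. Taking $A=2a+12pk$ and $A'=192prk$ gives the claim. $\square$

A trial takes $O(n)$ arithmetic operations. On noise-free sequences the state consists of $n+1$ integers of size $O(rk\ln n)$, so $O(n\ln(k\ln n))$ bits suffice. By complementing attributes and labels, one can replace $r$ with $k-r+1$.

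## 4. Information bounds for learners with bounded memory

From now on the target is a random variable $S$. We first introduce a measure of how well individual relevant attributes have been located. We then prove an inequality for one trial, and sum it over a phase.

### 4.1. Spread targets

Let $\Lambda$ be a set of groups. A random $S\in[N]^\Lambda$ is *spread* if
$$\Pr(S_A=v)\le(e/N)^{|A|}\qquad\text{for all }A\subseteq\Lambda,\ v\in[N]^A .$$
This notion, and the dual one that we define next, are standard in probabilistic combinatorics (Talagrand, 2010).

A *test* is a function presented as $G(v)=\sum_{A\subseteq\Lambda}G_A(v_A)$, where every $G_A\ge0$ and $G_\emptyset>0$. Its *cost* is
$$\operatorname{cost}(G)=\sum_{A\subseteq\Lambda}(e/N)^{|A|}\sum_{v\in[N]^A}G_A(v).$$
Define
$$\Delta(S)=\sup_G\big(\mathbb E\ln G(S)-\ln\operatorname{cost}(G)\big).$$
The constant test shows that $\Delta(S)\ge0$. We write $\Delta(S\mid Y)$ for the average of this quantity over the conditional laws of $S$ given $Y$.

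**Lemma 2.** *The following hold.*

1. *$\Delta(S)\le\Delta(S\mid Y)\le\Delta(S)+I(S;Y)$. In particular, further conditioning never decreases $\Delta$.*
2. *If $S$ is spread and $\Lambda_1,\dots,\Lambda_b\subseteq\Lambda$ are disjoint, then $\sum_i\Delta(S_{\Lambda_i}\mid Y)\le I(S;Y)$.*

**Proof:** The first inequality holds because the same test may be used for every value of $Y$. For the second, take a test $G^y$ of cost 1 for each value $y$. The average $\bar G=\sum_y\Pr(Y=y)G^y$ is a test of cost 1. Applying (2) with $f=\ln(G^y/\bar G)$ gives
$$\mathbb E\ln G^Y(S)\le\mathbb E\ln\bar G(S)+I(S;Y)\le \Delta(S)+I(S;Y).$$

For part 2, a product of tests on disjoint sets of groups is a test, and the costs multiply. So the sum is at most $\Delta(S\mid Y)$. A spread $S$ satisfies $\mathbb EG(S)\le\operatorname{cost}(G)$ for every test, so $\Delta(S)=0$ by Jensen's inequality. Now apply part 1. $\square$

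The next lemma is the density-restoring partition of Göös, Pitassi, and Watson (2017), stated for Shannon entropy. Appendix A gives the proof.

**Lemma 3.** *Let $S\in[N]^\Lambda$ be arbitrary. There are a function $Y$ of $S$ and sets $A_y\subseteq\Lambda$ such that, given $Y=y$, the vector $S_{A_y}$ is constant and $S_{\Lambda\setminus A_y}$ is spread. Moreover,*
$$H(Y)\le(\ln N-1)\,\mathbb E|A_Y|+1 .$$

### 4.2. One trial

We need to cut an arbitrary distribution on the cube into pieces on which all linear functions are concentrated. Decompositions in this spirit occur in the theory of nonlinear large deviations (Eldan, 2018; Austin, 2019). The following elementary version is proved in Appendix B.

**Lemma 4.** *Let $Z\in\{-1,+1\}^m$ be random, $0<\epsilon<1$ and $K>0$. There is a function $W$ of $Z$ with*
$$H(W)\le1+3\big(K+\ln(2/\epsilon)\big)/\epsilon$$
*and the following property. If $\pi$ is the law of $Z$ given any value of $W$, and $\mu$ is its mean, then for every $\xi\in\mathbb R^m$,*
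$$\pi\big\{z:\ |\xi\cdot(z-\mu)|>2\sqrt{\epsilon m}\,\|\xi\|_2\big\}\le2e^{-K}.$$

For odd $h$ and $v\in[N]^h$, let
$$E_v=\Big\{z\in\{-1,+1\}^{h\times N}:\ \sum_{g=1}^h z_{g,v_g}=1\Big\}.$$
The uniform probability of $E_v$ is
$$\beta=2^{-h}\binom h{(h+1)/2}=\sqrt{\frac2{\pi h}}\,\big(1+O(1/h)\big).$$
Put $\iota=\ln(1/\beta)$. For $h\ge3$ we have $\iota\le\ln h$.

The next lemma is the main technical step. It says that the constraint $Z\in E_S$ forces nearly $\iota$ nats of dependence between $S$ and $Z$, unless one of the two is already well known.

**Lemma 5.** *There are absolute constants $C\ge1$ and $h_0\ge3$ with the following property. Let $h\ge h_0$ be odd, $N\ge h^{19}$, and $\alpha=C\ln h$. Then $\alpha\le h/4$, and every random pair $(S,Z)$ with $S\in[N]^h$ and $Z\in E_S$ satisfies*
$$I(S;Z)\ge\iota-\frac\alpha h\Big(1+\frac{d(Z)}N+\Delta(S)\Big).$$

**Proof:** Set $\delta=h^{-8}$. Apply Lemma 4 with $m=hN$, $\epsilon=\delta^2/(16h)$ and $K=h\ln(16/\delta)$. Then $H(W)=O(h^{18}\ln h)$, which is at most $N$ if $h_0$ is large. In Steps 1–3 we condition on a value of $W$, and write $\pi$ and $\mu$ for the conditional law and mean of $Z$.

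*Step 1: most sets of coordinates are nearly independent.* Let $U$ be a set of at most $h$ coordinates of $Z$. For nonempty $A\subseteq[h]$ and $v\in[N]^A$, define
$$\varphi(U,A,v)=\mathbb E_\pi\Big|\,\mathbb E_\pi\Big[\prod_{g\in A}(Z_{g,v_g}-\mu_{g,v_g})\ \Big|\ Z_U\Big]\Big| .$$
We claim that, for fixed $U$ and $A$,
$$\text{the fraction of }v\in[N]^A\text{ with }\varphi(U,A,v)>h^{-3|A|}\text{ is at most }(2/h^2)^{|A|}.\tag{4}$$

Let $Z$ and $Z'$ have law $\pi$, agree on $U$, and be independent given $Z_U$. Put
$$Q_g=\frac1N\sum_{j=1}^N(Z_{g,j}-\mu_{g,j})(Z'_{g,j}-\mu_{g,j})\in[-4,4].$$
By Jensen's inequality, the average of $\varphi^2$ over $v$ is at most $\mathbb E\prod_{g\in A}Q_g$.

Fix $Z=z$. The restriction of $z-\mu$ to one group has 2-norm at most $2\sqrt N$, and $4\sqrt{\epsilon h}=\delta$. By Lemma 4, the set of $z'$ for which $\max_g|Q_g|>\delta$ has $\pi$-measure at most $2he^{-K}$. Conditioning on $Z'_U=z_U$ multiplies this bound by at most $1/\pi(Z_U=z_U)$, and the expectation of that factor is at most $2^h$. Hence
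$$\mathbb E\prod_{g\in A}Q_g\le\delta^{|A|}+4^h\cdot2^h\cdot2he^{-K}\le2\delta^{|A|}.$$
Markov's inequality now gives (4).

*Step 2: few groups are exceptional.* For $v\in[N]^h$ we build a set $F(v)\subseteq[h]$. Start with $F=\emptyset$, and let $U=\{(g,v_g):g\in F\}$ throughout. As long as some nonempty $A\subseteq[h]\setminus F$ satisfies $\varphi(U,A,v_A)>h^{-3|A|}$, add one such $A$ to $F$. Let $F(v)$ be the final set, and put
$$\kappa(v)=|F(v)|+\sum_{g=1}^h\mu_{g,v_g}^2 .$$
We bound $\mathbb E\kappa(S)$ by exhibiting two tests.

Consider a sequence $(A_1,\dots,A_l)$ of disjoint nonempty subsets of $[h]$, of total size $j$. Say that $v$ *admits* the sequence if the sets may be added in this order by the rule above. This property depends only on the components of $v$ in $\bigcup_iA_i$. Applying (4) once for each $A_i$ shows that it has probability at most $(2/h^2)^j$ for uniform $v$. There are at most $(2h)^j$ sequences of total size $j$.

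Let $G_1(v)$ be the sum of $e^j$ over all sequences that $v$ admits, including the empty one. Then $G_1(v)\ge e^{|F(v)|}$, and for large $h$,
$$\operatorname{cost}(G_1)\le\sum_{j\ge0}(4e^2/h)^j\le2 .$$

The second test is $G_2(v)=\prod_g(1+2\mu_{g,v_g}^2)$, with the product expanded. It satisfies
$$G_2(v)\ge\exp\Big(\sum_g\mu^2_{g,v_g}\Big),\qquad \operatorname{cost}(G_2)\le\exp\big(2e\|\mu\|_2^2/N\big).$$
Using (3), we conclude that under the conditional law
$$\mathbb E\kappa(S)\le2\Delta(S)+\ln2+4e\,d(Z)/N.\tag{5}$$

*Step 3: the probability of the constraint.* We show that for an absolute constant $C_0\ge 2$ and every $v$,
$$\ln\frac{\pi(E_v)}\beta\le\frac{C_0\ln h}h\big(1+\kappa(v)\big).\tag{6}$$
If $\kappa(v)>h/2$, this follows from $\iota\le\ln h$. So assume $\kappa(v)\le h/2$, and let $R=[h]\setminus F(v)$ and $U=\{(g,v_g):g\in F(v)\}$.

Given $Z_U$, the event $E_v$ says that $\sum_{g\in R}Z_{g,v_g}$ equals a certain integer. Write the indicator of this event as a multilinear polynomial in $(Z_{g,v_g})_{g\in R}$, and expand it around $(\mu_{g,v_g})_{g\in R}$. All coefficients lie in $[-1,1]$. By the stopping rule for $F(v)$, the non-constant terms contribute at most $(1+h^{-3})^h-1\le2h^{-2}$ to $\pi(E_v)$.

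The constant term is the probability that *independent* signs with means $\mu_{g,v_g}$ have a given sum. Their total variance $V$ is at least $h-\kappa(v)\ge h/2$. The number of plus signs has a characteristic function of modulus at most $\exp(-\frac V4(1-\cos\omega))$. By Fourier inversion and Laplace's method, the constant term is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\frac V4(1-\cos\omega)}\,d\omega=\sqrt{\frac2{\pi V}}\,\big(1+O(1/V)\big).$$
Dividing by $\beta$, we obtain
$$\frac{\pi(E_v)}\beta\le\Big(1-\frac{\kappa(v)}h\Big)^{-1/2}\big(1+O(1/h)\big)+O(h^{-3/2}),$$
which gives (6).

*Step 4: averaging over $W$.* Write $\pi_W$ for the law of $Z$ given $W$. The law of $Z$ given $(S,W)$ is supported on $E_S$. Its relative entropy from $\pi_W$ is therefore at least $-\ln\pi_W(E_S)$, and so
$$I(S;Z\mid W)\ge-\mathbb E\ln\pi_W(E_S).$$
Also $d(Z\mid W)=d(Z)+H(W)\le d(Z)+N$. With $C=13C_0$, inequalities (5) and (6) give
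$$I(S;Z\mid W)\ge\iota-\frac\alpha h\Big(1+\frac{d(Z)}N+\Delta(S\mid W)\Big).$$
Finally, $I(S;Z)=I(S;W)+I(S;Z\mid W)$, and $\Delta(S\mid W)\le\Delta(S)+I(S;W)$ by Lemma 2. Choose $h_0$ so that $\alpha\le h/4$. Then $I(S;W)$ appears with a positive coefficient and may be dropped. $\square$

### 4.3. One phase

Let $h$, $N$ and $\alpha$ be as in Lemma 5, with $h\le k/2$. Set
$$b=\Big\lfloor\frac k{2h}\Big\rfloor\ge\frac k{4h},\qquad \ell=\Big\lfloor\frac h{4\alpha}\Big\rfloor\ge\frac h{8\alpha},\qquad B=\frac sn .$$
Table 2 describes a phase of $T=\ell b$ trials. Every example in it is a signed example of width $h$ for $S$.

*Table 2.* One phase of the adversary.

> **Input:** a target $S$ and a set $\Lambda$ of at least $k/2$ groups.
>
> Choose, by a fixed rule, disjoint sets $\Lambda_1,\dots,\Lambda_b\subseteq\Lambda$ of size $h$.
>
> **Repeat** the following *round* $\ell$ times. For $i=1,\dots,b$, play one trial $t$:
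> - Using fresh randomness, draw $Z_t$ uniformly from $E_{S_{\Lambda_i}}$ and $y_t$ uniformly from $\{-1,+1\}$.
> - Present the instance that equals $y_tZ_t$ on the groups of $\Lambda_i$ and $0$ elsewhere.
> - Reveal the label $y_t$.

**Lemma 6.** *Assume $1\le B\le h/(168\alpha^2)$. Suppose that an $s$-bit learner enters the phase in a fixed state $\sigma_0$, that $S_\Lambda$ is spread, and that the other components of $S$ are constant. Then:*

1. *$I(S;\sigma_T)\le18\,\alpha bB$.*
2. *The expected number of mistakes in the phase is at least $T/4$.*

**Proof:** Let
$$D=\max_{0\le t\le t'\le T}I(S;\sigma_{t'}\mid\sigma_t).$$
We shall bound $D$ in terms of itself. Fix $t'$ and write $\tau=\sigma_{t'}$. Let $\mathcal H_t=(Z_1,y_1,\dots,Z_t,y_t)$, and let $S^{(t)}$ be the restriction of $S$ to the groups used in trial $t$.

We use two consequences of the fact that the trials are independent given $S$. The first is
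$$H(Z_t\mid S,Y)=hN\ln2-\iota\qquad\text{for every function $Y$ of }\mathcal H_{t-1}.\tag{7}$$
The second is that, if $t\le t'$ and $Y$ is a function of $\mathcal H_t$ that determines $\sigma_t$, then
$$I(S;\tau\mid Y)\le I(S;\tau\mid\sigma_t).\tag{8}$$
Indeed, $H(\tau\mid Y)\le H(\tau\mid\sigma_t)$, while $H(\tau\mid Y,S)=H(\tau\mid\sigma_t,S)$.

*A telescoping inequality.* Let $1\le t\le t'$. Expanding $I(S;\tau,Z_t\mid\sigma_{t-1})$ in two ways gives
$$I(S;\tau\mid\sigma_{t-1})-I(S;\tau\mid\sigma_{t-1},Z_t)=I(S;Z_t\mid\sigma_{t-1})-I(S;Z_t\mid\sigma_{t-1},\tau).$$
Since $y_t$ is independent of $(S,\sigma_{t-1},Z_t)$, inequality (8) yields
$$I(S;\tau\mid\sigma_{t-1},Z_t)\le I(S;\tau\mid\sigma_{t-1},Z_t,y_t)\le I(S;\tau\mid\sigma_t).$$
By (7), $I(S;Z_t\mid\sigma_{t-1})\le\iota$. To bound the remaining term from below, apply Lemma 5 to the law of $(S^{(t)},Z_t)$ given each value of $(\sigma_{t-1},\tau)$. The two terms $\iota$ cancel, and we get
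$$I(S;\tau\mid\sigma_{t-1})-I(S;\tau\mid\sigma_t)\le\frac\alpha h\Big(1+\frac{d_t}N+\Delta_t\Big),\tag{9}$$
where $d_t=d(Z_t\mid\sigma_{t-1},\tau)$ and $\Delta_t=\Delta(S^{(t)}\mid\sigma_{t-1},\tau)$.

*The terms $d_t$.* This is where the memory bound enters.² By (7),
$$d_t\le d(Z_t\mid S,\mathcal H_{t-1},\tau)=\iota+I(Z_t;\tau\mid S,\mathcal H_{t-1}).$$
By the chain rule, the last terms sum to at most $H(\tau)\le s$. Hence
$$\sum_{t\le t'}d_t\le T\iota+s.\tag{10}$$

*The terms $\Delta_t$.* Consider a round, cut off at $t'$ if necessary, and let its trials be $t_0+1,\dots,t_1$. Let $Y$ consist of $\sigma_{t_0}$ and the pairs $(Z_t,y_t)$ of these trials. Then $Y$ determines $\sigma_{t_0},\dots,\sigma_{t_1}$. The trials of a round use disjoint sets of groups, so Lemma 2 gives
$$\sum_{t=t_0+1}^{t_1}\Delta_t\le\sum_{t=t_0+1}^{t_1}\Delta(S^{(t)}\mid Y,\tau)\le I(S;Y,\tau).$$
By the chain rule, (7) and (8),
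$$I(S;Y,\tau)=I(S;\sigma_{t_0})+I(S;Y\mid\sigma_{t_0})+I(S;\tau\mid Y)\le D+b\iota+D.\tag{11}$$

*Proof of part 1.* The right side of (9) is non-negative, and $I(S;\tau\mid\sigma_{t'})=0$. Sum (9), use (10) and (11), and maximize over the two times. The result is
$$D\le\frac\alpha h\Big(T+\frac{T\iota+s}N+\ell\,(2D+b\iota)\Big).$$
We have $\alpha\ell/h\le\frac14$ and $\iota\le N$. Also $hN\ge hn/(2k)\ge n/(8b)$. Therefore
$$D\le\frac b2+8\alpha bB+\frac D2+\frac{b\iota}4 .$$
Since $\alpha\ge\max\{1,\iota\}$ and $B\ge1$, this gives $D\le18\alpha bB$.

*Proof of part 2.* Let $e_t=d(Z_t\mid\sigma_{t-1})$. By (7),
$$e_t=\iota-I(S;Z_t\mid\sigma_{t-1})\le\iota\le N .$$
Lemma 5, applied given $\sigma_{t-1}$, shows that
$$e_t\le\frac\alpha h\big(2+\Delta(S^{(t)}\mid\sigma_{t-1})\big).$$
Over a full round, the terms $\Delta(S^{(t)}\mid\sigma_{t-1})$ sum to at most $I(S;Y)\le D+b\iota$, as above. So the average of $e_t$ over the phase is at most $21\alpha^2B/h\le\frac18$.

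If $Z_t$ were uniform and independent of $\sigma_{t-1}$, then $y_t$ would be independent of $(\sigma_{t-1},y_tZ_t)$, and the learner would err with probability $\frac12$. By Pinsker's inequality, it actually errs with probability at least $\frac12-\sqrt{e_t/2}$. By concavity, the average of these probabilities is at least $\frac14$. $\square$

## 5. Lower bounds

We now put the phases together.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $h$ be odd, $1\le h\le\max\{1,k/2\}$, $n\ge2kh^{19}$ and $s\ge n$. For every deterministic $s$-bit learner there are a target, and a sequence of signed examples for it of width at most $h$, on which the number of mistakes is at least*
$$c\cdot\frac ns\cdot\frac{hk}{\ln^2(2h)} .$$

**Proof:** Examples of width 1 always force $k$ mistakes. For each group in turn, set its first attribute to $+1$ and its other attributes to $-1$, and contradict the prediction. Since $N\ge2$, some target is consistent with all these labels. For small enough $c$, this proves the theorem when $h<h_0$ or $B>h/(168\alpha^2)$. So assume neither holds.

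Draw $S$ uniformly from $[N]^k$. The adversary keeps a *record*, initially empty, and a set $\Lambda$ of *live* groups, initially $[k]$. The record determines $\Lambda$ and the learner's current state. Given the record, $S_\Lambda$ will be spread and the other components of $S$ will be constant. The adversary attempts
$$P=\Big\lfloor\frac k{76\,\alpha bB}\Big\rfloor$$
phases, and stops early if $|\Lambda|<k/2$. Each phase has three steps.

1. Play the trials of Table 2.
2. Append the learner's state to the record.
3. Apply Lemma 3 to the law of $S_\Lambda$ given the record. Append $Y$ to the record and remove $A_Y$ from $\Lambda$.

The third step restores the stated properties, so Lemma 6 applies to every phase, conditionally on the record at its start.

For a given value of the record, define
$$\Psi=\big(|\Lambda|\ln N-H(S)\big)+\big(k-|\Lambda|\big),$$
where $H(S)$ is the entropy of the conditional law. Both terms are non-negative, and initially $\Psi=0$. By Lemma 6, step 2 raises the expectation of $\Psi$ by at most $18\alpha bB$. By Lemma 3, step 3 raises it by
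$$H(Y)-(\ln N-1)\,\mathbb E|A_Y|\le1 .$$
At the end, therefore, $\mathbb E\Psi\le19\alpha bBP\le k/4$. By Markov's inequality the adversary stops early with probability at most $\frac12$.

Since $k\ge2hb$, we have $k/(76\alpha bB)\ge h/(38\alpha B)\ge1$, and so $P\ge h/(76\alpha B)$. By part 2 of Lemma 6, the expected number of mistakes is at least
$$\frac P2\cdot\frac{\ell b}4\;\ge\;\frac18\cdot\frac h{76\alpha B}\cdot\frac h{8\alpha}\cdot\frac k{4h}\;=\;\Omega\Big(\frac{hk}{B\ln^2h}\Big).$$
Some outcome of the adversary's random choices achieves at least the expectation. $\square$

### 5.1. Deterministic binary classification

The following is our main result.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le k$ and $\rho=\min\{r,k-r+1\}$, and assume $n\ge2k\rho^{19}$ and $s\ge n$. Every deterministic $s$-bit learner makes at least*
$$c\cdot\frac ns\cdot\frac{\rho k}{\ln^2(2\rho)}$$
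*mistakes on some sequence in $\{0,1\}^n$ labeled by an $r$-of-$k$ threshold function.*

**Proof:** Let $h$ be the largest odd integer not exceeding $\max\{1,\rho-1\}$. Then $\rho/3\le h\le\rho$ and $h\le\max\{1,k/2\}$.

We translate a signed instance of width $h'\le h$ into a boolean one. In its $h'$ non-zero groups, replace each $-1$ by $0$. Among the other $k-h'$ groups, fill the first $r-(h'+1)/2$ with ones. This is possible because $h'\le2\rho-1$.

If the signed label is $y$, the number of target attributes that are now on is
$$r-\frac{h'+1}2+\frac{h'+y}2=r+\frac{y-1}2 .$$
So the $r$-of-$k$ function of the target attributes takes the value $y$. The translation depends neither on the target nor on $y$. Composing it with the given learner produces an $s$-bit learner for signed examples, and Theorem 7 applies. $\square$

*Remark 1.* In the range of Theorem 8, consider deterministic learners with $O(n\ln^{\gamma}n)$ bits, for a fixed $\gamma\ge1$. Theorems 1 and 8 determine their best noise-free mistake bound: it is $\rho k$, up to factors polylogarithmic in $n$. Taking $k=2r-1$ and $n=2kr^{19}$ shows that such a learner can satisfy (1) only if $c_1=\Omega(r/\ln^{\gamma+3}r)$.

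*Remark 2.* The Halving algorithm can recompute its version space from its mistaken trials. It is thus an $O(nk\ln n)$-bit learner. By Theorem 8, a deterministic learner with $s\ge n$ bits that makes $O(k\ln n)$ mistakes needs $s=\Omega\big(n\rho/(\ln^2(2\rho)\ln n)\big)$. When $\rho$ is of order $k$, these bounds agree up to factors polylogarithmic in $n$.

We now compare Theorem 8 with earlier lower bounds. For unrestricted learners no bound above $k\log_2n$ is possible. Sabato et al. (2015) prove that the product of $k$ and the threshold is the right rate for the larger class of non-negative real weight vectors of 1-norm at most $k$. Kivinen, Warmuth, and Auer (1997) prove lower bounds for sparse targets, but for additive algorithms only. We know of no earlier unconditional bound above $k\log_2n$ for $r$-of-$k$ functions that covers all deterministic learners with as much memory as Winnow.

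There is a large literature on learning with bounded memory. The trade-offs of Steinhardt and Duchi (2015) for sparse regression, and of Srinivas et al. (2022) for experts, concern memories smaller than the number of attributes. Superlinear memory bounds for sparse targets are known for parities (Kol, Raz, & Tal, 2017; Garg, Raz, & Tal, 2018). Those proofs use the near-orthogonality of the concepts, and they give very large sample bounds, which cannot hold for a class that Winnow learns. Dagan and Shamir (2018) and Garg et al. (2026) treat the detection of correlations and planted structures.

Closest in spirit are the results of Sharan, Sidford, and Valiant (2019), Marsden et al. (2022) and Blanchard (2024). They show that, for dense problems, the fastest rates require far more than linear memory. Many of the results cited in this paragraph and the previous one cover randomized algorithms, which ours does not.

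### 5.2. Linear regression

**Corollary 9.** *Let $n\ge2k^{20}$ and $s\ge n$. For every deterministic $s$-bit regression algorithm there are a vector $\mathbf u\in\{0,1\}^n$ with $k$ ones, and a sequence with $\mathbf x_t\in\{-1,0,+1\}^n$ and $y_t=\mathbf u\cdot\mathbf x_t\in\{-1,+1\}$, such that*
$$\sum_t\frac12(y_t-\hat y_t)^2=\Omega\Big(\frac ns\cdot\frac{k^2}{\ln^2(2k)}\Big).$$

**Proof:** Apply Theorem 7 to the sign of the algorithm's prediction. Take $h$ to be the largest odd integer not exceeding $\max\{1,k/2\}$, so that $h\ge k/6$. Each mistake of the sign costs at least $\frac12$ in square loss. $\square$

On such sequences the $p$-norm regression algorithm has loss $O(k^2\ln n)$ (Gentile, 2003, Corollary 9), and the Halving algorithm has loss $O(k\ln n)$. Thus, for deterministic algorithms with nearly linear memory, the quadratic dependence on $\|\mathbf u\|_1$ persists even for sparse boolean targets.

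Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024) give evidence for a gap between $k$ and $k^2$ samples in polynomial-time sparse regression. Their hard distributions have a negative sparse spike, and the cancellation in our examples is a discrete form of the same idea. Their conclusions rest on hardness conjectures or on restricted models of computation. Corollary 9 concerns memory rather than time, and needs no conjecture.

## 6. Conclusions and open problems

When the number of attributes is a large enough polynomial, a deterministic learner cannot improve on Winnow's bound for $r$-of-$k$ functions by more than logarithmic factors without using more memory. For majority, the same holds for the dual-norm bound of the $p$-norm algorithm. We have also seen that a small change to that algorithm attains Winnow's bound up to a constant, while remaining free of tuning to the noise.

Several questions remain. Our adversary reads the learner's state between phases. We do not know whether Theorem 8 holds for learners with private randomness, or for independent examples from a fixed distribution.

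For majority, the trade-off is tight up to logarithmic factors at $s\approx n$ and at $s\approx nk$, but we have no matching algorithm in between. It may be that about $k^2$ mistakes are necessary until $s$ is close to $nk$.

The exponent 19 comes from crude estimates in Lemma 5, and we have not tried to reduce it. Some condition on $n$ is needed, since no learner has to make more than $n$ mistakes and the Perceptron bound improves as $n$ decreases. It would be interesting to find the trade-off for all $n$.

## Appendix A: Proof of Lemma 3

Let $R_1$ be the support of $S$. Given a nonempty $R_i$, choose a largest set $A_i\subseteq\Lambda$ for which some $v$ satisfies
$$\Pr(S_{A_i}=v\mid S\in R_i)\ge(e/N)^{|A_i|}.$$
The empty set always qualifies. The $i$-th piece consists of the points of $R_i$ that agree with $v$ on $A_i$. Remove it to obtain $R_{i+1}$, and let $Y$ be the index of the piece containing $S$.

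On the $i$-th piece, $S_{\Lambda\setminus A_i}$ is spread, since otherwise $A_i$ could be enlarged. Put $\nu_i=\Pr(S\in R_i)$. Then $\Pr(Y=i)=\nu_i-\nu_{i+1}\ge\nu_i(e/N)^{|A_i|}$, and so
$$H(Y)\le(\ln N-1)\,\mathbb E|A_Y|+\sum_i(\nu_i-\nu_{i+1})\ln\frac1{\nu_i}.$$
The last sum is at most $\int_0^1\ln(1/x)\,dx=1$. $\square$

## Appendix B: Proof of Lemma 4

Let $L=3(K+\ln(2/\epsilon))/\epsilon$. For a nonempty subset $A$ of the cube, let $R(A)$ be the squared radius of the smallest Euclidean ball containing $A$. The ball centered at the origin shows that $R(A)\le m$.

Let $\nu$ be any distribution on the cube. Choose a nonempty subset $A$ of its support that minimizes
$$\frac{R(A)}m+\frac1L\ln\frac1{\nu(A)} .\tag{12}$$
Comparison with the whole support gives $\nu(A)\ge e^{-L}$. Let $z_0$ be the center of the smallest ball containing $A$, and write $R=R(A)$.

We claim that every $E\subseteq A$ with $\nu(E)\ge e^{-K}\nu(A)$ has a conditional mean $\mu_E$ with $\|\mu_E-z_0\|_2^2\le\epsilon m$. Suppose not. Then
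$$\mathbb E_\nu\big[\|Z-\mu_E\|_2^2\mid E\big]=\mathbb E_\nu\big[\|Z-z_0\|_2^2\mid E\big]-\|\mu_E-z_0\|_2^2<R-\epsilon m .$$
Let $A'$ be the set of $z\in E$ with $\|z-\mu_E\|_2^2\le R-\epsilon m/2$. By Markov's inequality and $R\le m$, we have $\nu(A')\ge(\epsilon/2)\nu(E)$. Replacing $A$ by $A'$ lowers the first term of (12) by at least $\epsilon/2$ and raises the second by at most $\epsilon/3$. This contradicts the choice of $A$ and proves the claim.

The claim applies to $E=A$ as well. So every such $\mu_E$ is within distance $2\sqrt{\epsilon m}$ of $\mu=\mu_A$. It follows that, for every $\xi$, the event
$$\xi\cdot(z-\mu)>2\sqrt{\epsilon m}\,\|\xi\|_2$$
has probability less than $e^{-K}$ under $\nu(\cdot\mid A)$. The same holds for $-\xi$. Thus $\nu(\cdot\mid A)$ has the required property.

Start with the law of $Z$, extract a piece $A$, condition on its complement, and repeat until the support is exhausted. Let $W\in\{1,2,\dots\}$ be the index of the piece containing $Z$. Each piece takes at least a fraction $e^{-L}$ of the remaining probability, so $\mathbb EW\le e^L$. Comparison with the geometric distribution gives $H(W)\le1+\ln\mathbb EW\le1+L$. $\square$

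## Notes

1. Memory has to be counted in bits, since one real number of unlimited precision can encode the whole past. A learner with fewer than $n$ bits is also an $n$-bit learner, so our bounds apply to it with $s=n$.
2. Measuring what a later state knows about one input, given the state just before that input, is a device used for streaming lower bounds by Braverman, Garg, and Woodruff (2020).
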